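\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Bayesian learning curve}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Bayes-Optimal Cost Functions for Unrealizable Rules\\ with Gaussian Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a perceptron trained on $M=\alpha N$ isotropic Gaussian patterns in dimension $N\to\infty$. The labels take finitely many values and depend on one teacher field through a known, almost everywhere continuous rule, which may be noisy or non-monotonic. For a Gaussian teacher and every $\alpha$ outside a countable set, we prove that all the global minimizers of an explicit cost function reach the Bayesian overlap. The cost is a squared norm plus a sum of single-pattern potentials, and neither convexity nor replica stability is assumed. Soft margin classifiers cannot do this: with any exponent $k\ge1$ and any fixed hyperparameter, they learn nothing from a rule of zero mean stability. For teachers with bounded i.i.d.\ weights, when learning is not perfect, we prove that the TAP free energy, restricted to variances bounded away from zero, gives the evidence and the Bayesian estimate at its global minimum. The proofs rest on a comparison inequality for Gaussian matrices that holds for arbitrary cost functions. We do not claim that the minima can be found efficiently.
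\end{abstract}

\section{Introduction}

A perceptron may be trained in two very different ways. One may attach a cost to each example, add a regularization term, and look for the weights that minimize the sum. Or one may average over all the weight vectors, each counted with its posterior probability. The second procedure is the Bayesian one, and on average it cannot be improved. The first is the one used in practice. A basic problem in the statistical mechanics of learning is to find how much is lost by minimizing instead of averaging, when the number of examples $M=\alpha N$ is comparable to the dimension $N$.

The soft margin classifiers (SMCs)~\cite{CV} are a standard example of the first approach. Given patterns $x_\mu$ with labels $\tau_\mu=\pm1$, they minimize
\begin{equation}\label{eq.smc}
E_{C,k}(w)=\tfrac12\, w\cdot w+C\sum_{\mu=1}^M(1-\tau_\mu\, w\cdot x_\mu)_+^k .
\end{equation}
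Risau-Gusman and Gordon~\cite{RG} computed their learning curves for rules $\tau=\sign\mathcal P(w_0\cdot x)$, with $\mathcal P$ a polynomial. For the linear rule, the best SMC with $k=2$ has a generalization error $0.449/\alpha$ at large $\alpha$, against $0.442/\alpha$ for Bayesian learning~\cite{OH}. Unrealizable rules behave much worse. When the mean stability of the rule vanishes, as for a reversed wedge of critical width, the SMCs with $k=1,2$ do not learn at all, and it was suggested in~\cite{RG} that exponents $k>2$ might extract the missing information. This raises two questions. Can every rule be learned by a cost of the form (\ref{eq.smc}), with a suitable error term? And can it be learned as well as by the Bayesian procedure?

A candidate error term has been known for thirty years. It is obtained by optimizing the replica symmetric equations over the potential~\cite{KC,BTG,VR}, and it was found again in the theory of M-estimation~\cite{BBEY,AG}. When it is convex, as for the linear rule, its performance can be established by convex methods~\cite{AKLZ,TPT}. For the sandwich and reversed wedge rules it is in general not convex. The replica symmetric equations then describe at best one stationary point, and deeper minima may lie elsewhere. The difficulty is real: near the first order transitions of a related unsupervised problem, these equations disagree with the Bayesian calculation~\cite{BG}. Convex regularizers are also known to fall short of Bayesian performance for many priors~\cite{CM}.

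Recent rigorous work on non-convex costs describes the minimizer under conditions of stability or of triviality of the landscape~\cite{VDG,MS,LAP}. These have to be checked for each cost and each $\alpha$. A variational formula has also been obtained for the free energy of the random spherical perceptron with a bounded continuous potential~\cite{OA}. To our knowledge, none of these works shows that the optimal potential has its global minimum in the right place for a general rule.

The same problem arises for the Thouless--Anderson--Palmer (TAP) free energy~\cite{TAP,KMTZ}, whose minimization has been proposed as a substitute for Bayesian averaging. Its global minimum has been identified for $\mathbb Z_2$ synchronization with a strong signal~\cite{FMM}, and its minimal value for linear regression with a spherical prior and strong noise~\cite{QS}. For linear regression with a product prior, Celentano, Fan, Lin and Mei~\cite{CFLM} proved that there is a \emph{local} minimizer near the posterior mean.

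In this paper we answer both questions affirmatively, for Gaussian patterns, a Gaussian teacher and a known rule with finitely many labels. The result holds for all $\alpha$ except the points of first order transition. Section~\ref{sec.model} describes the model and recalls the Bayesian learning curve. Section~\ref{sec.curves} states the main theorem, applies it to the rules of~\cite{RG}, and shows that raising $k$ does not help the SMC. Section~\ref{sec.reg} treats teachers with bounded weights, for which the cost is the TAP free energy. The mechanism and the limitations are discussed in section~\ref{sec.disc}. The proofs are given in the Appendix.

\section{Statistical mechanics setting}\label{sec.model}

The patterns $x_1,\dots,x_M$ are independent with law $\mathcal N(0,I_N/N)$, and form the rows of a matrix $X$. We let $N\to\infty$ with $M/N\to\alpha>0$. The components of the teacher $w_0$ are independent with a fixed law $P_0$ of second moment one. We consider two cases:
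\begin{itemize}
\item a \emph{Gaussian teacher}, $P_0=\mathcal N(0,1)$, whose direction is uniformly distributed;
\item a \emph{bounded teacher}, for which the support of $P_0$ is bounded and has at least two points. This includes binary and sparse weights.
\end{itemize}

Each label belongs to a finite set $\cT$ and is drawn independently with probability $P(\tau|w_0\cdot x_\mu)$. We assume throughout that every $P(\tau|\cdot)$ is almost everywhere (a.e.)\ continuous and not a.e.\ zero, and that at least one of them is not a.e.\ constant. The rule is \emph{even} if $P(\tau|z)=P(\tau|-z)$ a.e.\ for all $\tau$. In that case the labels do not distinguish $w_0$ from $-w_0$. The training set is denoted by $\cL$, and
\begin{equation}
Z=\int P_0^{\otimes N}(dw)\prod_{\mu=1}^M P(\tau_\mu|w\cdot x_\mu)
\end{equation}
is the evidence, that is, the probability of the labels given the patterns.

Let $Dt$ be the standard Gaussian measure. The rule smoothed with a variance $V$ is
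\begin{equation}
P_V(\tau|\omega)=\int Dt\;P(\tau|\omega+\sqrt V\,t).
\end{equation}
For $p\in[0,1]$ and $\hat p\ge0$ define
\begin{align}
S(p)&=-\sum_\tau\int Dt\;P_{1-p}(\tau|\sqrt p\,t)\ln P_{1-p}(\tau|\sqrt p\,t),\\
\psi(\hat p)&=\int Dt\int P_0(dv_0)\,\ln\int P_0(dv)\,e^{\sqrt{\hat p}\,tv+\hat p\,vv_0-\hat p\,v^2/2},\\
G(p)&=\sup_{\hat p\ge0}\{\hat p\,p/2-\psi(\hat p)\},\qquad f(p)=\alpha S(p)+G(p).
\end{align}
For a Gaussian teacher $G(p)=-\frac12[p+\ln(1-p)]$. Let $\cD$ be the set of $\alpha$ for which $f$ has a unique minimizer, and call this minimizer $q=q(\alpha)$. We use the following theorem of Barbier, Krzakala, Macris, Miolane and Zdeborov\'a.

\begin{known}[\cite{BKMMZ}]
For every $\alpha$ and every a.e.\ continuous rule with finitely many labels,
\begin{equation}\label{eq.rs}
-\tfrac1N\,\E\ln Z\to\min_{[0,1]}f .
\end{equation}
Under our assumptions on the rule, the complement of $\cD$ is at most countable and $q$ is continuous on $\cD$. For $\alpha\in\cD$, a vector $w$ drawn from the posterior satisfies $|w\cdot w_0|/N\to q$ in probability.
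\end{known}

The function $2\psi'(\hat p)$ is the mean square of the posterior mean of $v_0$, given $\sqrt{\hat p}\,v_0+t$. It is continuous and increases strictly to one. Hence $G$ is continuously differentiable on $[0,1)$, with $G'(0)=0$. The heat equation gives
\begin{equation}\label{eq.Sprime}
S'(p)=-\frac12\sum_\tau\int Dt\;\frac{(\partial_\omega P_{1-p})^2}{P_{1-p}}(\tau|\sqrt p\,t).
\end{equation}
Therefore, whenever $q<1$,
\begin{equation}\label{eq.stat}
\alpha S'(q)+G'(q)=0 .
\end{equation}
At $q=0$ this follows from $f'(0)\ge0$ and $S'\le0$. For a Gaussian teacher $q<1$ always.

We shall use the following convention. Fix any sequence $\delta_N\to0$ of positive numbers. A \emph{near-minimizer} of a function is a point where it lies within $N\delta_N$ of its infimum. A limit stated for near-minimizers holds in probability, uniformly over all of them.

\section{Learning curves}\label{sec.curves}

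\subsection{The optimal cost function}

The potential of~\cite{KC,BTG,VR,BBEY,AG} may be written, for a general rule, as
\begin{equation}\label{eq.U}
U_V(\tau,u)=\sup_{\omega\in\R}\Big\{-\ln P_V(\tau|\omega)-\frac{(u-\omega)^2}{2V}\Big\}\in[0,\infty].
\end{equation}
Putting it in the place of the error term of (\ref{eq.smc}) gives the cost
\begin{equation}\label{eq.cost}
E_V(w)=\tfrac12\,w\cdot w+\sum_{\mu=1}^M U_V(\tau_\mu,w\cdot x_\mu),\qquad w\in\R^N .
\end{equation}
It is lower semicontinuous and coercive, so its minimum is attained. The only hyperparameter is $V$.

\begin{theorem}\label{th.1}
Let the teacher be Gaussian, let $\alpha\in\cD$, and set $V=1-q(\alpha)$. The near-minimizers $w$ of $E_V$ satisfy
\begin{equation}\label{eq.main}
\frac{\|w\|^2}{N}\to q,\qquad\frac{|w\cdot w_0|}{N}\to q .
\end{equation}
If the rule is not even, then also
\begin{equation}\label{eq.main2}
\frac{w\cdot w_0}{N}\to q,\qquad\frac1N\big\|w-\E[w_0|\cL]\big\|^2\to0 .
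\end{equation}
\end{theorem}

Let $R$ be the cosine of the angle between student and teacher. When $q>0$ the theorem gives $|R|\to\sqrt q$, while no learning algorithm has $\limsup\E R^2>q$. Moreover, for $q>0$ the classifier $x\mapsto\arg\max_\tau P_V(\tau|w\cdot x)$ has generalization error
\begin{equation}\label{eq.eg}
\epsilon_g\to1-\int Dt\,\max_\tau P_V(\tau|\sqrt q\,t),
\end{equation}
and no classifier of any architecture has a smaller limiting mean error. These optimality statements are checked at the end of section~\ref{app.end}.

\subsection{The linear, shifted linear and sandwich rules}

The graph of the potential has the parametric form
\begin{equation}\label{eq.param}
u=u_V(\tau,\omega)\equiv\omega+V\partial_\omega\ln P_V,\qquad U_V=-\ln P_V-\tfrac V2(\partial_\omega\ln P_V)^2 .
\end{equation}
Its slope is $-\partial_\omega\ln P_V$, and $u_V$ increases with $\omega$. Thus $U_V(\tau,\cdot)$ is convex exactly when $P_V(\tau|\cdot)$ is log-concave.

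This is the case for $\mathcal P(z)=z$ and $\mathcal P(z)=z-\delta$, where Theorem~\ref{th.1} agrees with the convex theory. It is never the case for the sandwich rule $\mathcal P(z)=z(z-\delta)$, because the smoothed probability of the outer class tends to one at both ends of the axis. There the theorem locates the global minimum for a potential that is non-convex at every $\alpha$.

\subsection{The reversed wedge}

For binary labels, the mean stability of the rule is $\langle\gamma\rangle=\sum_\tau\int Dz\,\tau z\,P(\tau|z)$. For the reversed wedge $\mathcal P(z)=z(z^2-\delta^2)$ it vanishes at $\delta_c=\sqrt{2\ln2}$. The remedy proposed in~\cite{RG} does not work.

\begin{proposition}\label{pr.1}
Let the teacher be Gaussian, $\cT=\{-1,1\}$ and $\langle\gamma\rangle=0$. For all fixed $\alpha>0$, $C>0$ and $k\ge1$, the minimizer of (\ref{eq.smc}) has $R\to0$ in probability.
\end{proposition}

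The obstacle is the convexity of the error term, and not its degree. By (\ref{eq.Sprime}), $S$ is strictly decreasing, so that $q(\alpha)\to1$ as $\alpha\to\infty$ for every rule. Hence the cost (\ref{eq.cost}) does learn the critical wedge. Within $\cD$, it reaches a nonzero overlap exactly when the Bayesian student does.

\section{Optimization of the regularization term}\label{sec.reg}

When the teacher's weights are not Gaussian, the squared norm has to be replaced as well. Let $\nu=\nu_1\otimes\dots\otimes\nu_N$ be a product probability measure on $\R^N$, with mean $m(\nu)$, and put
\[
r(\nu)=\frac{\|m(\nu)\|^2}{N},\qquad V(\nu)=\frac1N\sum_j\mathrm{Var}(\nu_j).
\]
The TAP free energy of the model, in the variational form used for compressed sensing~\cite{KMTZ}, is
\begin{equation}\label{eq.tap}
F(\nu)=\KL(\nu\,|\,P_0^{\otimes N})+\sum_{\mu=1}^MU_{V(\nu)}\big(\tau_\mu,m(\nu)\cdot x_\mu\big),
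\end{equation}
where $\KL$ is the relative entropy. The variance is now one of the variables of the minimization.

\begin{theorem}\label{th.2}
Let the teacher be bounded, let $\alpha\in\cD$ with $q<1$, and fix any $V_0\in(0,1-q)$. Consider $F$ on the product measures with $V(\nu)\ge V_0$. Then
\begin{equation}\label{eq.value}
\tfrac1N\big(\inf F+\ln Z\big)\to0\quad\text{in probability.}
\end{equation}
The near-minimizers have $V(\nu)\to1-q$. Their means $w=m(\nu)$ satisfy (\ref{eq.main}), and also (\ref{eq.main2}) if the rule is not even.
\end{theorem}

The two theorems concern the same functional. Indeed, for a Gaussian teacher and $\nu=\mathcal N(w,VI_N)$,
\begin{equation}\label{eq.link}
F(\nu)=E_V(w)+\tfrac N2(V-1-\ln V).
\end{equation}

\section{Discussion}\label{sec.disc}

The proof does not count the local minima, and does not study their stability. Its central fact is that $\exp(-\inf F)$, summed over all the labelings and averaged over the patterns, is at most $e^{o(N)}$. In other words, the minimal cost is essentially the length of a code for the labels. No code compresses the data appreciably better than their true distribution, so that $\inf F\ge-\ln Z-o(N)$. A cavity calculation shows that the posterior mean reaches this bound. Finally, a minimizer pointing in another direction would disagree with what the first examples predict about the last ones. That disagreement could be used to shorten the code, which is impossible.

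The bound on the sum comes from Lemma~\ref{le.1}, which applies to arbitrary functions of the weights and of the fields. It is derived from Y.~Gordon's comparison theorem~\cite{Gor}. Exponential versions of that theorem were introduced by Stojnic~\cite{Sto}. What we add is to divide the pattern matrix into many small independent parts and to compare them one at a time. At each step, the auxiliary Gaussian variable in Gordon's theorem is absorbed by a quadratic slack. The result has the form of a one-step replica symmetry breaking bound, and it is sharp for the potential (\ref{eq.U}).

The theorems describe global minima, and say nothing about the time needed to find them. They hold in particular in the regions where $f$ has several local minima and efficient algorithms are believed to fail~\cite{BKMMZ}. They require the rule to be known and the patterns to be isotropic and Gaussian. Theorem~\ref{th.2} does not cover perfect learning, $q=1$, or trial measures with vanishing variance.

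\section{Conclusion}

For Gaussian patterns, a Gaussian teacher and a known rule of the class considered here, nothing is lost asymptotically by minimizing instead of averaging, except possibly at countably many values of $\alpha$. The nearly Bayesian performance of the SMC on the linear rule becomes exactly Bayesian on all these rules, once the error term is allowed to be non-convex. It would be interesting to know whether the rule itself can be learned by including it among the variables of the minimization, and what survives for anisotropic patterns.

\section{Appendix}

We write w.h.p.\ for ``with probability tending to one''. Except in section~\ref{app.smc}, $C$ denotes a constant independent of $N$ that may change from line to line. The density of $\mathcal N(0,V)$ is $\phi_V$.

\subsection{Properties of the potential}

Changing the variable in (\ref{eq.U}) gives the two formulas
\begin{align}
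U_V(\tau,u)&=\sup_\theta\Big\{-\ln\int P(\tau|z)\,e^{\theta(z-u)}\phi_V(z-u)\,dz\Big\},\label{eq.Ua}\\
\Lambda_V(\tau,u)&\equiv U_V(\tau,u)+\frac{u^2}{2V}=\sup_\theta\Big\{\theta u-\ln\int P(\tau|z)\,e^{\theta z}\phi_V(z)\,dz\Big\}.\label{eq.Ub}
\end{align}
We need four consequences.
\begin{itemize}
\item[(U1)] $U_V(\tau,u)+(u-\omega)^2/2V\ge-\ln P_V(\tau|\omega)$. Equality holds at $u=u_V(\tau,\omega)$, which is the mean of the density proportional to $P(\tau|z)\phi_V(z-\omega)$. Indeed, $\theta=\omega/V$ is then a stationary point of the concave function in (\ref{eq.Ub}).
\item[(U2)] $U_V-\frac12\ln V$ is nonincreasing in $V$, by (\ref{eq.Ua}), since $\sqrt V\phi_V$ is nondecreasing.
\item[(U3)] $\Lambda_V$ is convex in $u$. It is finite and jointly continuous in $(V,u)$ for $u$ interior to the convex hull of the support of $P(\tau|z)dz$, because the concave function in (\ref{eq.Ub}) then tends to $-\infty$ as $|\theta|\to\infty$. This open interval contains every $u_V(\tau,\omega)$.
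\item[(U4)] If $V\le1$, $z\sim\mathcal N(0,\rho)$ with $\frac12\le\rho\le2$, and $\tau\sim P(\cdot|z)$, then $\Prob(\Lambda_V(\tau,z)>t)\le Ce^{-Vt/4}$.
\end{itemize}
For (U4), Chernoff's bound gives the set $\{\Lambda_V(\tau,\cdot)>t\}$ a mass at most $2e^{-t}$ under $P(\tau|z)\phi_V(z)dz$. On $\{z^2\le Vt\}$ we have $\phi_\rho\le\sqrt2\,e^{t/2}\phi_V$, and $\Prob(z^2>Vt)\le2e^{-Vt/4}$.

\subsection{A comparison inequality}

For $L:\R^n\to[0,\infty]$ and $\chi>0$, put $L^\chi(\omega)=\inf_u\{L(u)+\|u-\omega\|^2/2\chi\}$.

\begin{lemma}\label{le.1}
Let $A\in\R^{n\times d}$, $g\in\R^n$ and $\xi\in\R^d$ have independent standard Gaussian entries. Let $D$ be any function from the sphere $\{w\in\R^d:\|w\|^2=r\}$ to $(-\infty,\infty]$. Let $B$ be a positive integer, and $\chi,\chi_0>0$ with $\chi_0\ge2r/B$. Then
\begin{equation}\label{eq.key}
\E\sup_we^{-D(w)-L^{\chi_0}(Aw)}\le\E\,e^{-L^{\chi_0+\chi}(\sqrt r\,g)}\;\Big(\frac{r+\chi}{\pi}\Big)^{B/2}\int_{\R^B}\Psi(\|\lambda\|)\,d\lambda,
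\end{equation}
where
\begin{equation}\label{eq.Psi}
\Psi(t)=\E\sup_w\exp\Big(-D(w)+t\,\xi\cdot w-\frac{t^2}{2}(r+\chi)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The case $r=0$ is immediate. Consider finitely many vectors $w_i$ of norm $a>0$, vectors $u_i\in\R^n$ and numbers $t_i$. Let $\zeta$ be one more standard Gaussian variable. Gordon's theorem~\cite{Gor} states that
\begin{equation}\label{eq.gordon}
\Prob\big(\exists i:\ \|Aw_i-u_i\|+a\zeta<t_i\big)\le\Prob\big(\exists i:\ \|ag-u_i\|+\xi\cdot w_i<t_i\big).
\end{equation}
This is the min-max comparison of the processes $v\cdot Aw+a\zeta$ and $a\,v\cdot g+\xi\cdot w$, with $\|v\|=1$. Their covariances differ by $(a^2-w\cdot w')(1-v\cdot v')$, which is nonnegative and vanishes when $w=w'$.

Take $s\ge2a^2$, and set $c=s-a^2$ and $h(t)=\exp(-t_+^2/2c)$. As $h$ is continuous and nonincreasing, integrating (\ref{eq.gordon}) over level sets gives, for any weights $k_i\ge0$,
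\[
\E\max_ik_i\,h(\|Aw_i-u_i\|+a\zeta)\le\E\max_ik_i\,h(\|ag-u_i\|+\xi\cdot w_i).
\]
On the left we move the average over $\zeta$ inside the maximum, and use
\[
\E\,h(\ell+a\zeta)\ge\E\,e^{-(\ell+a\zeta)^2/2c}=\sqrt{c/s}\;e^{-\ell^2/2s}\ge2^{-1/2}e^{-\ell^2/2s}.
\]
On the right we use $\ell^2/(c+b)\le(\ell+y)_+^2/c+y^2/b$, valid for $\ell\ge0$, $y\in\R$ and $b>0$ by the Cauchy--Schwarz inequality. We obtain
\begin{equation}\label{eq.step}
\E\max_ik_i\,e^{-\|Aw_i-u_i\|^2/2s}\le\sqrt2\;\E\max_ik_i\exp\Big(-\frac{\|ag-u_i\|^2}{2(s-a^2+b)}+\frac{(\xi\cdot w_i)^2}{2b}\Big).
\end{equation}

Now let $\|w_i\|^2=r$, and write $A=B^{-1/2}\sum_{l=1}^BA_l$ with independent copies $A_l$. For $l=1,\dots,B$ in turn, apply (\ref{eq.step}) to $A_l$ and the vectors $w_i/\sqrt B$, conditionally on everything else, with
\[
a^2=\frac rB,\qquad b=\frac{r+\chi}B,\qquad s=\chi_0+(l-1)\frac\chi B .
\]
The remaining matrices and the vectors $g_1,\dots,g_{l-1}$ produced so far are absorbed in $u_i$. The terms containing $\xi_1,\dots,\xi_{l-1}$ are absorbed in $k_i$. After $B$ steps,
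\[
\E\max_ik_i\,e^{-\|Aw_i-u_i\|^2/2\chi_0}\le2^{B/2}\,\E\max_ik_i\exp\Big(-\frac{\|\sqrt r\,g-u_i\|^2}{2(\chi_0+\chi)}+\sum_{l=1}^B\frac{(\xi_l\cdot w_i)^2}{2(r+\chi)}\Big).
\]
Choose $k_i=e^{-D(w_i)-L(u_i)}$, and let the triples $(w_i,u_i,k_i)$ exhaust a countable dense subset of their possible values. By monotone convergence the maxima become suprema over $(w,u)$. The right side then factorizes into an average over $g$ and an average over the $\xi_l$. In the second factor insert
\[
e^{\|y\|^2/2(r+\chi)}=\Big(\frac{r+\chi}{2\pi}\Big)^{B/2}\int_{\R^B}e^{\lambda\cdot y-(r+\chi)\|\lambda\|^2/2}\,d\lambda,\qquad y_l=\xi_l\cdot w,
\]
and move the supremum inside the integral. Since $\sum_l\lambda_l\xi_l$ has the law of $\|\lambda\|\xi$, this gives (\ref{eq.key}).
\end{proof}

\subsection{Lower bounds on the cost}\label{app.lower}

We treat the two theorems together. For a bounded teacher, the \emph{trial measures} are those of Theorem~\ref{th.2} with finite relative entropy. For a Gaussian teacher they are the $\mathcal N(w,(1-q)I_N)$, and we set $V_0=1-q$; see (\ref{eq.link}). In both cases $F\ge0$.

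For a function $Y\ge0$ of the patterns and the labels, let $\E_0Y$ be its sum over all the label sequences, averaged over $X$. Then $\E[Y/Z]\le\E_0Y$, and hence
\begin{equation}\label{eq.markov}
\Prob\big(Y>e^t\,Z\,\E_0Y\big)\le e^{-t}.
\end{equation}
This is the no-hypercompression inequality of coding theory~\cite{Gru}. With $Y=1$ it gives
\begin{equation}\label{eq.Ztail}
\Prob(-\ln Z>M\ln|\cT|+t)\le e^{-t}.
\end{equation}
We may assume that $r(\nu),V(\nu)\le K$ for a constant $K$. This is automatic for a bounded teacher. For a Gaussian teacher $F\ge Nr(\nu)/2$, so that for $K$ large, w.h.p.\ all the trial measures with $r(\nu)>K$ have $F>-\ln Z+N$.

Group the trial measures into \emph{cells}, according to the values $(r,V)$ obtained by rounding $r(\nu)$ and $V(\nu)$ upwards to multiples of $N^{-4}$. For each cell put
\[
T=\mathbf 1\{\|X\|^2\le N\}\sup_{\nu\in\text{cell}}e^{-F(\nu)} ,
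\]
where $\|X\|$ is the operator norm. The indicator equals one w.h.p. For $\hat p\ge0$ and a standard Gaussian vector $\xi\in\R^N$, define the probability measure
\[
\nu_\xi(dv)=Z_0^{-1}\,e^{\sqrt{\hat p}\,\xi\cdot v-\hat p\|v\|^2/2}\,P_0^{\otimes N}(dv).
\]
Its normalization satisfies $\E Z_0=1$. For $1\le\beta\le2$ let
\begin{gather*}
\Delta=\inf_{\nu\in\text{cell}}\KL(\nu|\nu_\xi),\qquad\Phi_\beta(\hat p)=e^{-\beta(\beta-1)N\hat pr/2}\;\E\big[Z_0^\beta e^{-\beta\Delta}\big],\\
\Theta_\beta=\sum_\tau\int Dt\,P_V(\tau|\sqrt r\,t)^\beta .
\end{gather*}
Notice that $\Theta_1=1$ and $\Phi_1\le1$.

We also need to resolve the direction of $m(\nu)$. Let $a$ be a unit vector that is a function of the first $M'$ examples. Let $T_c$ be defined like $T$, with the supremum restricted to those $\nu$ for which $a\cdot m(\nu)/\sqrt N$, rounded towards zero to a multiple of $N^{-4}$, equals $c$. Only values $c^2\le r$ occur. For $q'\in(0,1)$ put
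\begin{equation}\label{eq.W}
W_c=\prod_{\mu>M'}\frac{P_{1-q'}(\tau_\mu|\sqrt{q'}\,t_\mu)}{P_{r+V-c^2}(\tau_\mu|c\,t_\mu)},\qquad t_\mu=\sqrt N\,a\cdot x_\mu .
\end{equation}

\begin{lemma}\label{le.2}
There is a constant $\Gamma$ such that, uniformly in the cell, in $\beta$ and in $c$,
\begin{align}
\E_0T^\beta&\le e^{o(N)}\,\Theta_\beta^M\Big(e^{-N}+\sup_{\hat p\le\Gamma}\Phi_\beta(\hat p)\Big),\label{eq.A}\\
\E_0[W_cT_c]&\le e^{o(N)}.\label{eq.B}
\end{align}
\end{lemma}

\begin{proof}
Set $A=\sqrt NX$, $B=\lceil\sqrt N\rceil$, $\chi_0=2(K+1)/B$ and $\chi=V/\beta-\chi_0$. For large $N$, $\chi\ge V_0/3$. Let $L(u)=\beta\sum_\mu U_V(\tau_\mu,u_\mu)$, and on the sphere $\|w\|^2=r$ let
\[
D(w)=\beta\inf\big\{\KL(\nu|P_0^{\otimes N}):\ \nu\in\text{cell},\ \|m(\nu)/\sqrt N-w\|\le N^{-3/2}\big\}.
\]
For each $\nu$ in the cell, $m(\nu)/\sqrt N$ lies within $CN^{-2}$ of a point $w$ of this sphere. If $\nu$ contributes to $T_c$, we can also require $a\cdot w=c$. When $\|X\|^2\le N$ we have $\|Xm(\nu)-Aw\|^2=o(\chi_0)$. Together with (U2), this gives
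\begin{equation}\label{eq.round}
\beta F(\nu)\ge D(w)+L^{\chi_0}(Aw)-o(1).
\end{equation}

Apply Lemma~\ref{le.1} with the labels fixed. By (U1), $L^{V/\beta}(\omega)\ge-\beta\sum_\mu\ln P_V(\tau_\mu|\omega_\mu)$. The first factor on the right of (\ref{eq.key}), summed over the labels, is therefore at most $\Theta_\beta^M$.

Since $D\ge0$, Gaussian concentration of $\|\xi\|$ gives $\Psi(t)\le\exp(t\sqrt{rN}-\chi t^2/2)$. For $\Gamma$ large, the region $\|\lambda\|^2>\Gamma N$ thus contributes at most $e^{-N}$ to the integral. The volume of the remaining ball and the prefactor are both at most $e^{O(B\ln N)}=e^{o(N)}$. Inside the ball write $t=\beta\sqrt{\hat pN}$, with $\hat p\le\Gamma$. Discard the event $\|\xi\|>N$, which contributes less than $e^{-N}$ to $\Psi$. For $\nu$ and $w$ as in the definition of $D$,
\[
t\,\xi\cdot w-\frac{t^2}2(r+\chi)\le\beta\int\Big(\sqrt{\hat p}\,\xi\cdot v-\frac{\hat p}2\|v\|^2\Big)\nu(dv)-\beta(\beta-1)\frac{N\hat pr}2+o(N).
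\]
The integral, minus $\KL(\nu|P_0^{\otimes N})$, equals $\ln Z_0-\KL(\nu|\nu_\xi)$. Hence $\Psi(t)\le e^{o(N)}\Phi_\beta(\hat p)+e^{-N}$, and (\ref{eq.A}) follows.

For (\ref{eq.B}) take $\beta=1$, and start again from (\ref{eq.round}). Fix all the labels, the first $M'$ patterns, and the $t_\mu$ with $\mu>M'$. On the slice $a\cdot w=c$, the last $M-M'$ fields are $ct_\mu+(A^\perp(w-ca))_\mu$, where $A^\perp$ is an independent Gaussian matrix acting on $a^\perp$. Apply Lemma~\ref{le.1} to $A^\perp$, on the sphere of squared radius $r-c^2$. The role of $D$ is played by $\tilde D$, the sum of $D$ and of the first $M'$ terms of $L^{\chi_0}(Aw)$.

By (U1), the first factor of (\ref{eq.key}) is at most the denominator of $W_c$. The numerator of $W_c$ sums to one over the last labels. What remains is $e^{o(N)}$ times the integral over $\lambda\in\R^B$ of
\[
\E_\xi\sup_{a\cdot w=c}\exp\Big(-\tilde D(w)+\|\lambda\|\,\xi\cdot(w-ca)-\frac{\|\lambda\|^2}2(r-c^2+\chi)\Big).
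\]
The supremum is independent of $\xi\cdot a$. We may therefore multiply it by $\exp(\|\lambda\|c\,\xi\cdot a-\|\lambda\|^2c^2/2)$, which has mean one. Dropping the constraint $a\cdot w=c$ then gives the upper bound
\[
\E_\xi\sup_{\|w\|^2=r}\exp\Big(-\tilde D(w)+\|\lambda\|\,\xi\cdot w-\frac{\|\lambda\|^2}2(r+\chi)\Big),
\]
in which $a$ no longer appears.

Now fix $\xi$, apply Lemma~\ref{le.1} to the first $M'$ rows of $A$, and sum over their labels. This introduces a second variable $\lambda'\in\R^B$ and an independent field $\|\lambda'\|\xi'$, which adds in quadrature to $\|\lambda\|\xi$. We get $e^{o(N)}\int_{\R^{2B}}\Psi(\|\lambda\|)\,d\lambda$, with the same $\Psi$ as before. The estimates above and $\Phi_1\le1$ give (\ref{eq.B}).
\end{proof}

For $|\theta|\le\frac14$, the variational formula for the relative entropy gives
\[
\KL(\nu|\nu_\xi)\ge\theta\int\|v\|^2d\nu-\ln\int e^{\theta\|v\|^2}d\nu_\xi .
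\]
Moreover $\E[Z_0\int e^{\theta\|v\|^2}d\nu_\xi]=(\int e^{\theta v^2}dP_0)^N$. Hence $\Phi_1\le e^{-NJ(r+V)+o(N)}$, where
\[
J(\rho)=\max_{|\theta|\le1/4}\Big\{\theta\rho-\ln\int e^{\theta v^2}P_0(dv)\Big\}
\]
is continuous and nonnegative, and vanishes only at $\rho=1$. There are only polynomially many cells. By (\ref{eq.A}) and (\ref{eq.markov}) with $t=\sqrt N$, w.h.p.\ every trial measure satisfies
\begin{equation}\label{eq.lower}
F(\nu)\ge-\ln Z+N\min\{1,J(r(\nu)+V(\nu))\}-o(N).
\end{equation}

\subsection{The posterior mean reaches the lower bound}\label{app.upper}

In this section $V=1-q$. The posterior may consist of two opposite clusters, and we first separate them. Let $\Sigma=\E[w_0w_0^T|\cL]/N$, and let $e$ be a unit eigenvector for its largest eigenvalue. Set $\sigma=0$ if $\|w_0\|^2/N\notin[\frac12,2]$. Otherwise set $\sigma=\sign(e\cdot w_0)\in\{-1,1\}$ if $q>0$, and $\sigma=1$ if $q=0$. Let $\Pi$ be the law of $w_0$ given $(\cL,\sigma)$, and $\bar w$ its mean.

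\begin{lemma}\label{le.3}
In probability, $\Sigma-q\,ee^T\to0$ in Hilbert--Schmidt norm, and $\sigma\,e\cdot w_0/\sqrt N\to\sqrt q$. If $w^1,w^2$ are drawn independently from $\Pi$, then $w^1\cdot w^2/N$, $w^1\cdot\bar w/N$ and $\|\bar w\|^2/N$ all tend to $q$.
\end{lemma}

\begin{proof}
First let $w^1,w^2,\dots$ be drawn from the full posterior, with overlaps $Q_{ij}=w^i\cdot w^j/N$. Each $w^i$ is distributed as $w_0$, so that $Q_{ii}\to1$ and all the moments of the overlaps are bounded. Each pair is distributed as $(w_0,w^1)$, so that $|Q_{ij}|\to q$ for $i\ne j$.

Any subsequential limit of $(Q_{ij})$ is an exchangeable positive semidefinite array. By the Dovbysh--Sudakov theorem~\cite{Pan}, its off-diagonal entries are the inner products of i.i.d.\ samples from a random probability measure on a separable Hilbert space. By continuity, $|h\cdot h'|=q$ for all $h,h'$ in the support of this measure, including $h=h'$. The support is thus contained in a pair $\{h,-h\}$, and $Q_{12}Q_{23}Q_{31}\to q^3$.

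Taking posterior averages gives $\tr\Sigma^2\to q^2$ and $\tr\Sigma^3\to q^3$, which proves the first claim. Put $s_i=e\cdot w^i/\sqrt N$. The posterior mean square of $Q_{12}-s_1s_2$ is the sum of the squares of the other eigenvalues, and tends to zero. Thus $|s_1||s_2|\to q$. As $s_1,s_2$ are conditionally i.i.d.\ with second moment tending to $q$, we get $|s_1|\to\sqrt q$.

Finally, the posterior mass of the observed value of $\sigma$ is less than $\delta$ with probability at most $3\delta$. The relations $Q_{12}-s_1s_2\to0$ and $|s_i|\to\sqrt q$ therefore persist under $\Pi\otimes\Pi$. If $q>0$, then $s_1$ and $s_2$ have the same sign w.h.p.\ under this law. In all cases $Q_{12}\to q$, and the other two limits follow by averaging.
\end{proof}

For a Gaussian teacher let $\nu_*=\mathcal N(\bar w,VI_N)$. For a bounded teacher let $\nu_*$ be the product of the marginals of $\Pi$. In both cases $m(\nu_*)=\bar w$ and $V(\nu_*)\to V$, and w.h.p.\ $\nu_*$ is a trial measure.

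\begin{lemma}\label{le.4}
$(F(\nu_*)+\ln Z)/N\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{The error term.} Let primes refer to the training set without its first example, and put $\omega=\bar w'\cdot x_1$. For $w^1,w^2$ drawn from $\Pi'$, the triple $(\omega,w^1\cdot x_1,w^2\cdot x_1)$ is conditionally Gaussian. By Lemma~\ref{le.3} it converges in law to $(\omega_*,\omega_*+\sqrt Vg_1,\omega_*+\sqrt Vg_2)$, with $\omega_*\sim\mathcal N(0,q)$ and independent standard Gaussians $g_1,g_2$. Expanding the square then shows that
\begin{equation}\label{eq.cavity}
\int\varphi(w\cdot x_1)\,\Pi'(dw)-\int Dt\,\varphi(\omega+\sqrt Vt)\to0\quad\text{in }L^2
\end{equation}
for the a.e.\ continuous functions $\varphi(z)=P(\tau|z)$ and $\varphi(z)=zP(\tau|z)$. Hence $(\tau_1,\omega)$ converges in law to $(\tau_*,\omega_*)$, where $\tau_*\sim P_V(\cdot|\omega_*)$. With $z_1=w_0\cdot x_1$, Bayes' formula gives $\E[z_1|\cL,\sigma']-u_V(\tau_1,\omega)\to0$ in probability.

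Here $\sigma'$ may be replaced by $\sigma$. Indeed, $e'\cdot\Sigma e'=\E[(e'\cdot w_0)^2|\cL]/N\to q$. If $q>0$ this forces $|e\cdot e'|\to1$, so that $\sigma=\sign(e\cdot e')\,\sigma'$ w.h.p. If $q=0$, then $\sigma=\sigma'$. The two conditioning events thus differ by a vanishing posterior mass, while their masses are bounded below in probability and $\E z_1^2=1$. Consequently $(\tau_1,\bar w\cdot x_1)$ converges in law to $(\tau_*,u_V(\tau_*,\omega_*))$.

For fixed $V'\in(0,1]$, Jensen's inequality gives
\[
0\le U_{V'}(\tau_1,\bar w\cdot x_1)\le\E[\Lambda_{V'}(\tau_1,z_1)\,|\,\cL,\sigma].
\]
On $\{\sigma\ne0\}$ this is uniformly integrable by (U4). By (U3),
\begin{equation}\label{eq.err}
\E\big[U_{V'}(\tau_1,\bar w\cdot x_1);\ \sigma\ne0\big]\to\E\,U_{V'}(\tau_*,u_V(\tau_*,\omega_*)).
\end{equation}
The limit is continuous in $V'$ by (U2) and (U3). At $V'=V$ it equals $S(q)+VS'(q)$, by (\ref{eq.param}) and (\ref{eq.Sprime}).

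\emph{The regularization term.} We claim that
\begin{equation}\label{eq.reg}
\limsup\tfrac1N\,\E\,\KL(\nu_*|P_0^{\otimes N})\le G(q)+VG'(q).
\end{equation}
For a Gaussian teacher both sides equal $-\frac12\ln V$. For a bounded teacher, the expected relative entropy is the sum of mutual informations $\sum_jI(w_{0,j};\cL,\sigma)$. Divide the coordinates into $1/\varepsilon$ nearly equal blocks, with $1/\varepsilon\ge2$ an integer. Let $w_b$ be the part of $w_0$ in a block $b$, and let $H$ denote Shannon entropy and $\boldsymbol\tau$ the sequence of labels. As the weights are independent,
\begin{equation}\label{eq.block}
\sum_{j\in b}I(w_{0,j};\cL,\sigma)\le I(w_b;\cL,\sigma)\le H(\boldsymbol\tau|X)-H(\boldsymbol\tau|X,w_b)+\ln3 .
\end{equation}
The first entropy is $Nf(q)+o(N)$ by (\ref{eq.rs}).

To bound the second, write the teacher's field as $\sqrt\varepsilon\,t_\mu+\sqrt{1-\varepsilon}\,\tilde z_\mu+o(1)$, with an error that vanishes in probability. Here the $t_\mu$ are the normalized fields of $w_b$, which are i.i.d.\ standard Gaussians, and the $\tilde z_\mu$ are the fields of the other weights, normalized to their own dimension. (If $w_b=0$, draw the $t_\mu$ independently and reveal them.) Let $[t]$ be a quantization of $t$ with finitely many values. Generate labels $\tilde\tau_\mu$ from the fields $\sqrt\varepsilon\,[t_\mu]+\sqrt{1-\varepsilon}\,\tilde z_\mu$. Since the rule is a.e.\ continuous, they can be coupled to the true labels so that $\limsup_N\Prob(\tilde\tau_\mu\ne\tau_\mu)$ tends to zero as the quantization is refined. By Fano's inequality, the replacement changes the conditional entropy per example by an amount that also tends to zero.

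The pair $(\tilde\tau_\mu,[t_\mu])$ is a label with finitely many values, produced from $\tilde z_\mu$ by an a.e.\ continuous rule. Apply (\ref{eq.rs}) to this rule in dimension $(1-\varepsilon)N$, and subtract the entropy of the $[t_\mu]$. By the same coupling, the resulting single-label entropy converges to $S(p_\varepsilon)$, uniformly in $p$, where $p_\varepsilon=\varepsilon+(1-\varepsilon)p$. Therefore
\[
\liminf\tfrac1NH(\boldsymbol\tau|X,w_b)\ge\min_p\{\alpha S(p_\varepsilon)+(1-\varepsilon)G(p)\}.
\]
As $\varepsilon\to0$ the minimizing $p$ tends to $q$, because $f$ is lower semicontinuous and has a unique minimizer. Since $\alpha S(p_\varepsilon)\ge f(q)-G(p_\varepsilon)$, the minimum is at least
\[
f(q)-G(p_\varepsilon)+(1-\varepsilon)G(p)=f(q)-\varepsilon\,[G(q)+VG'(q)]+o(\varepsilon).
\]
Summing (\ref{eq.block}) over the blocks and letting $\varepsilon\to0$ proves (\ref{eq.reg}).

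\emph{Conclusion.} By (\ref{eq.stat}), the two contributions add up to
\[
\alpha[S(q)+VS'(q)]+G(q)+VG'(q)=f(q).
\]
Given $\eta>0$, take $V'$ slightly smaller than $V$, and put
\[
Y=\Big(\KL(\nu_*|P_0^{\otimes N})+\sum_\mu U_{V'}(\tau_\mu,\bar w\cdot x_\mu)+N\eta\Big)\mathbf 1\{\sigma\ne0\}.
\]
By (U2), $F(\nu_*)\le Y$ w.h.p. By (\ref{eq.err}), (\ref{eq.reg}) and (\ref{eq.rs}), $\limsup\E[Y+\ln Z]/N\le2\eta$. The negative part of $(Y+\ln Z)/N$ tends to zero in probability by (\ref{eq.lower}). It is at most $-N^{-1}\ln Z$, which is uniformly integrable by (\ref{eq.Ztail}). The positive part thus has limiting mean at most $2\eta$. Markov's inequality, with $\eta\to0$, and (\ref{eq.lower}) complete the proof.
\end{proof}

\subsection{Proof of Theorems \ref{th.1} and \ref{th.2}}\label{app.end}

Lemma~\ref{le.4} and (\ref{eq.lower}) give (\ref{eq.value}). Enlarging $\delta_N$ if necessary, we may assume that $\nu_*$ is a near-minimizer w.h.p. By (\ref{eq.lower}), the near-minimizers satisfy
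\begin{equation}\label{eq.near}
\tfrac1N(F(\nu)+\ln Z)\to0,\qquad r(\nu)+V(\nu)\to1 .
\end{equation}

\emph{The norm.} For a Gaussian teacher $V(\nu)=1-q$, so that $r(\nu)\to q$. For a bounded teacher we use (\ref{eq.A}) with $\beta=1+\delta$. By (\ref{eq.near}), only the cells with $r\le1-V_0/2$ matter. Fix $\eta\in(0,V_0/4)$.

Let $\tilde\E$ be the average over $\xi$ with weight $Z_0$. Under it, the $\xi_j$ are independent and distributed as $\sqrt{\hat p}\,v_0+t$, with $v_0\sim P_0$ and $t$ standard Gaussian. Thus $\tilde\E Z_0^\delta=\exp(N[\delta\psi(\hat p)+O(\delta^2)])$ uniformly for $\hat p\le\Gamma$, and
\[
\Phi_\beta(\hat p)\le e^{-\delta N\hat pr/2}\;\tilde\E[Z_0^\delta e^{-\Delta}].
\]
Put $p=2\psi'(\hat p)$, so that $\psi(\hat p)-\hat p\,p/2=-G(p)$. If $|p-r|\le\eta$, we drop $\Delta$. As $G$ is Lipschitz on $[0,1-V_0/4]$, we find for $\delta\le\eta$ that
\begin{equation}\label{eq.Phib}
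\Phi_\beta(\hat p)\le2\exp\big(-N\delta[G(r)-C\eta]\big),
\end{equation}
with $C$ independent of $\eta$ and $\delta$.

Suppose instead that $|p-r|>\eta$. The quantity $r(\nu_\xi)$ is an average of bounded i.i.d.\ variables of mean $p$. By Hoeffding's inequality it lies within $\eta/3$ of $p$, except with probability $2e^{-c_\eta N}$ for some $c_\eta>0$. When it does, Pinsker's inequality applied to each coordinate gives $\Delta\ge c_\eta N$, after decreasing $c_\eta$. The Cauchy--Schwarz inequality then gives $\Phi_\beta\le2e^{N(C\delta-c_\eta/2)}$. For $\delta$ small enough, (\ref{eq.Phib}) holds in this case too, and its right side exceeds $e^{-N}$.

Expanding in $\delta$ gives $\Theta_\beta\le1-\delta S(r,V)+C\delta^2$. Here $S(r,V)$ is the mean entropy of $P_V(\cdot|\sqrt r\,t)$, a continuous function with $S(r,1-r)=S(r)$. Combining (\ref{eq.A}), (\ref{eq.markov}) and (\ref{eq.near}), we find that w.h.p.\ all the near-minimizers satisfy
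\[
(1+\delta)F(\nu)\ge-\ln Z+N\delta\,[f(r(\nu))-C\eta]-o(N).
\]
Substitute $F(\nu)=-\ln Z+o(N)$, divide by $N\delta$, and let $\eta\to0$. In probability,
\[
-\tfrac1N\ln Z\ge f(r(\nu))-o(1)\ge f(q)-o(1).
\]
The left side is nonnegative and its mean tends to $f(q)$, so it converges to $f(q)$ in probability. Hence $f(r(\nu))\to f(q)$. By uniqueness of the minimizer, $r(\nu)\to q$ and $V(\nu)\to1-q$.

\emph{The direction.} If $q=0$ we are done, since then $\|\E[w_0|\cL]\|^2/N\to0$ as well. Let $q>0$. Choose $\alpha'<\alpha$ in $\cD$, close enough to $\alpha$ that $q'=q(\alpha')\in(0,1)$, and set $M'=\lfloor\alpha'N\rfloor$. Apply Lemma~\ref{le.3} to the first $M'$ examples, and let $a$ be the corresponding eigenvector, oriented so that $a\cdot w_0/\sqrt N\to\sqrt{q'}$. The orientation depends on $w_0$, but (\ref{eq.B}) holds for each of the two choices. By (\ref{eq.markov}), w.h.p.\ every trial measure in every cell satisfies
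\begin{equation}\label{eq.test}
F(\nu)\ge-\ln Z+\ln W_c-o(N),
\end{equation}
with the values of $r$, $V$ and $c$ that correspond to $\nu$.

Given $w_0$ and the first $M'$ examples, the pairs $(\tau_\mu,t_\mu)$ with $\mu>M'$ are i.i.d. The $t_\mu$ are standard Gaussian, and the conditional law of $\tau_\mu$ converges to $P_{1-q'}(\cdot|\sqrt{q'}\,t_\mu)$. The function $\ln P_v(\tau|ct)$ is continuous, and is bounded in modulus by $C(1+t^2)$ when $(c,v)$ ranges over a compact set with $v\ge V_0$. The uniform law of large numbers gives, with $v=r+V-c^2$,
\[
\frac{\ln W_c}{M-M'}-\int Dt\;\KL\big(P_{1-q'}(\cdot|\sqrt{q'}\,t)\,\big|\,P_v(\cdot|ct)\big)\to0
\]
in probability, uniformly in $(c,v)$. By (\ref{eq.near}) and (\ref{eq.test}), this integral tends to zero for near-minimizers, and $v+c^2\to1$.

The integral is continuous in $(c,v)$. For $v=1-c^2$ it vanishes only if $P_{1-c^2}(\tau|ct)=P_{1-q'}(\tau|\sqrt{q'}\,t)$ for all $\tau$ and $t$. Integrating this identity against the Hermite polynomial $\mathrm{He}_n(t)$ gives
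\[
\big(c^n-q'^{\,n/2}\big)\int Dz\;\mathrm{He}_n(z)\,P(\tau|z)=0 .
\]
The rule is not constant, so the last integral is nonzero for some $\tau$ and some $n\ge1$. If the rule is not even, $n$ can be taken odd. Therefore $|a\cdot m(\nu)|/\sqrt N\to\sqrt{q'}$, with a positive sign if the rule is not even. Since $r(\nu)\to q$,
\[
\big\|\pm m(\nu)/\sqrt N-\sqrt{q'}\,a\big\|^2\to q-q' ,
\]
where $\pm$ is the sign of $a\cdot m(\nu)$. This holds for $\nu_*$ too. Letting $\alpha'\uparrow\alpha$ in $\cD$, we have $q'\to q$. Hence every near-minimizer has $m(\nu)=\pm\bar w+o(\sqrt N)$, with the plus sign if the rule is not even. Lemma~\ref{le.3} now gives (\ref{eq.main}) and the first limit in (\ref{eq.main2}).

If the rule is not even, then w.h.p.\ $\sigma=\sign(e\cdot m(\nu))$ for all the near-minimizers. These depend on $\cL$ only. The posterior mass of the observed value of $\sigma$ therefore tends to one, and $\bar w=\E[w_0|\cL]+o(\sqrt N)$. This proves the second limit in (\ref{eq.main2}). \qed

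\medskip
It remains to check the statements made after Theorem~\ref{th.1}. Any unit vector $a$ computed from $\cL$ has $\E[(a\cdot w_0)^2|\cL]/N\le\|\Sigma\|\to q$, so that $\limsup\E R^2\le q$. By (\ref{eq.cavity}), applied to a new pattern $x$, the probability of a label given $(\cL,\sigma,x)$ is $P_V(\tau|\bar w\cdot x)+o(1)$. Thus no classifier beats (\ref{eq.eg}), even if it is told $\sigma$. For $q>0$, the limits (\ref{eq.main}) and (\ref{eq.main2}) show that the label given $w\cdot x$ has asymptotically the law $P_V(\cdot|w\cdot x)$, the sign of $w$ being immaterial for even rules. So (\ref{eq.eg}) is attained.

\subsection{Proof of Proposition \ref{pr.1}}\label{app.smc}

Let $\hat w$ be the minimizer of (\ref{eq.smc}), $n=w_0/\|w_0\|$ and $t_\mu=\sqrt N\,n\cdot x_\mu$. Let $w^\circ$ minimize the cost on the hyperplane $n^\perp$, with slacks $\zeta_\mu=(1-\tau_\mu w^\circ\cdot x_\mu)_+$. There are subgradients $v_\mu$ of the error terms, with $|v_\mu|\le Ck\zeta_\mu^{k-1}$ (where $0^0=1$), such that
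\[
w^\circ+\sum_\mu v_\mu\tau_\mu x_\mu=b\,n,\qquad b=N^{-1/2}\sum_\mu v_\mu\tau_\mu t_\mu .
\]
They can be chosen as functions of $n$, the labels, and the projections of the patterns on $n^\perp$. Since $bn$ is a subgradient of the strongly convex cost at $w^\circ$, we have $|\hat w\cdot n|\le\|\hat w-w^\circ\|\le|b|$.

Comparison with $w=0$ gives $\sum_\mu\zeta_\mu^k\le M$. Hence $\sum_\mu|v_\mu|=O(N)$ and $\sum_\mu v_\mu^2=O(N^{2-1/k})$. Given $w_0$, the labels and the projected patterns, the $t_\mu$ are independent. W.h.p.\ their variances are bounded. Their means tend to zero, because $\|w_0\|^2/N\to1$ and $\langle\gamma\rangle=0$ implies $\int Dz\,z\,P(\tau|z)=0$ for both labels. Therefore $b/\sqrt N\to0$ in probability.

It remains to bound $\|\hat w\|$ from below. Let $h=\sum_\mu\tau_\mu x_\mu$. Its projection on $n^\perp$ is Gaussian, so that $\|h\|^2\ge\alpha N/2$ w.h.p., and also $\|h\|^2\le M\|X\|^2$. Separating the term $\mu$ in $h$ shows that all the moments of $h\cdot x_\mu$ are bounded. We have $(1-u)_+^k\le1-ku+C_k(u^2+|u|^{k+2})$ for a constant $C_k$. For $0<\varepsilon\le1$ this gives
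\[
E_{C,k}(\varepsilon h)\le CM-Ck\varepsilon\|h\|^2+\varepsilon^2NY_N ,
\]
where $Y_N$ is bounded in probability and does not depend on $\varepsilon$. On the other hand, convexity gives $E_{C,k}(\hat w)\ge CM-Ck\|h\|\|\hat w\|$. Taking $\varepsilon$ small shows that $\sqrt N/\|\hat w\|$ is bounded in probability. Hence $R=\hat w\cdot n/\|\hat w\|\to0$. \qed

\end{document}
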